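\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dett}{\det\nolimits_2}
\newcommand{\law}{\xrightarrow{\ \mathrm{law}\ }}

\begin{document}
\title{The point process on the unit circle with antipodal interactions at all temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the attractive point process
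\[
\frac{1}{Z_n}\prod_{1\le j<k\le n}|e^{i\theta_j}+e^{i\theta_k}|^{\beta}\prod_{j=1}^n d\theta_j,\qquad \theta_1,\dots,\theta_n\in(-\pi,\pi].
\]
Charlier found the large $n$ asymptotics of $Z_n$ and of the moment generating function of $n^{-1/2}\sum_j g(\theta_j)$ for fixed $\beta>0$ and $g\in C^{1,q}$. We let $\beta$ depend on $n$ and obtain these asymptotics, up to a factor $1+o(1)$, for all bounded measurable real $g$. We treat the regimes $\limsup n\beta<2$, $n\beta\to2$ and $\liminf n\beta>2$, which up to subsequences cover every choice of $\beta$.

Below the transition at $n\beta=2$, linear statistics are Gaussian on the scale $\sqrt n$. In a window of width $n^{-1/2}$ around it, they follow an explicit quartic law on the scale $n^{3/4}$. Above it, the points follow a randomly rotated density, which we prove to be unique and nondegenerate up to rotation. If $n\beta\to\infty$ and $g\in C^2$, the fluctuations that remain after centering at the mean direction are mixed Gaussian on the scale $1/(\beta\sqrt n)$.
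\end{abstract}

\section{Introduction}

The points of the circular $\beta$-ensemble (C$\beta$E) repel each other through the factors $|e^{i\theta_j}-e^{i\theta_k}|^\beta$. By changing a sign, Charlier \cite{C} obtained the attractive point process
\begin{equation}\label{process}
\frac{1}{Z_n}\prod_{1\le j<k\le n}|e^{i\theta_j}+e^{i\theta_k}|^{\beta}\prod_{j=1}^n d\theta_j,\qquad \theta_1,\dots,\theta_n\in(-\pi,\pi],
\end{equation}
in which each point is repelled by the antipodes of the others. Its linear statistics are encoded in
\[
I(f)=\int_{(-\pi,\pi]^n}\prod_{j<k}|e^{i\theta_j}+e^{i\theta_k}|^{\beta}\prod_{j=1}^n e^{f(\theta_j)}d\theta_j ,
\]
since $Z_n=I(0)$ and $\E[e^{\sum_j f(\theta_j)}]=I(f)/I(0)$. All test functions below are real and $2\pi$-periodic. The main theorem of \cite{C} states that for fixed $\beta$, $g\in C^{1,q}$ with $0<q\le1$, bounded $t\in\mathbb R$ and $0<\zeta<q/2$,
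\begin{equation}\label{charlier}
I(\tfrac{t}{\sqrt n}g)=2^{\beta\frac{n(n-1)}2}\Big(\frac{8\pi}{\beta n}\Big)^{\frac{n-1}2}\sqrt n\,e^{-\frac1{2\beta}}\big(1+\bigO(n^{-\zeta})\big)\int_{-\pi}^{\pi}e^{t\sqrt n g(\phi)+\frac{2t^2}{\beta}g'(\phi)^2}d\phi .
\end{equation}
The proof uses methods of \cite{McKay,IM} and the fact that all points lie in one short arc. What happens when $\beta$ depends on $n$ is left open in \cite{C}, where a transition at $\beta\asymp n^{-1/2}$ is suggested.

\medskip
In this paper we remove both the assumption that $\beta$ is fixed and the assumption that $g$ is smooth. The natural parameter is
\[
a=a_n:=\tfrac12(n-1)\beta .
\]
The phase transition occurs at $a=1$. The scale $\beta\asymp n^{-1/2}$ turns out to be a crossover inside the ordered phase.

We write $\int f=\frac1{2\pi}\int_{-\pi}^\pi f(\theta)d\theta$ when no differential is shown. Densities, convolutions and Fourier coefficients $\hat f(k)$ refer to this normalized measure, and $f_\phi=f(\phi+\cdot)$. Let
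\[
K(\theta)=\log|1+e^{i\theta}|^2=\sum_{k\ne0}\frac{(-1)^{k+1}}{|k|}e^{ik\theta},\qquad Kf=K*f .
\]
The density of \eqref{process} is proportional to $e^{\HH}$, where $\HH=\frac a{n-1}\sum_{j<k}K(\theta_j-\theta_k)$. The associated free energy on probability densities is
\[
\F_a(\rho)=\int\rho\log\rho-\frac a2\int\rho K\rho,\qquad F(a)=\min\F_a .
\]
Given $\rho$, let $\bar f=f-\int\rho f$, and let $L^2_0(\rho)$ be the space of centered functions with the scalar product $\langle f,h\rangle_\rho=\int\rho fh$. Our first result describes the minimizers.

\begin{theorem}\label{thm:min}
\emph{(i)} If $0\le a\le1$, the constant $1$ is the only minimizer of $\F_a$.

\emph{(ii)} If $a>1$, the minimizers are the rotations of a single smooth, positive, even density $\rho_a$. It is strictly decreasing on $[0,\pi]$, and $a\mapsto\rho_a$ is continuous in $C^2$. The largest eigenvalue of the self-adjoint Hilbert--Schmidt operator $T_af=a\overline{K(\rho_af)}$ on $L^2_0(\rho_a)$ is $1$. It is simple, with eigenfunction $\rho_a'/\rho_a$.
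\end{theorem}

For $a>1$ we can therefore define
\[
J_a=\int\frac{(\rho_a')^2}{\rho_a},\qquad \Delta_a=\prod_{\lambda\neq1}(1-\lambda)e^{\lambda}>0,\qquad
\sigma_a^2(f)=\big\langle\bar f,(1-\widetilde T_a)^{-1}\bar f\big\rangle_{\rho_a},
\]
where $\lambda$ runs over the eigenvalues of $T_a$, and $\widetilde T_af=T_af-\frac a2\langle\sin,f\rangle_{\rho_a}\sin$. All eigenvalues of $\widetilde T_a$ are less than $1$, because $\sin$ is not orthogonal to $\rho_a'/\rho_a$.

Our main result is one formula for the whole ordered phase. It allows $\beta\sim b/n$ with $b>2$, fixed $\beta$, $\beta\to\infty$, and everything in between.

\begin{theorem}\label{thm:main}
Assume that $\liminf a_n>1$ and fix $M>0$. Let $g$ be measurable, possibly depending on $n$, with
\begin{equation}\label{class}
|g(x)-g(y)|\le M\big(1+\sqrt a\,|x-y|\big)\qquad\text{for all }x,y .
\end{equation}
Then
\begin{equation}\label{main}
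I(\tfrac{g}{\sqrt n})=(2\pi)^ne^{-nF(a)}\sqrt{\frac{nJ_a}{2\pi e\Delta_a}}\,(1+\varepsilon_n)\int_{-\pi}^{\pi}\exp\Big(\sqrt n\,(\rho_a*g)(\phi)+\tfrac12\sigma_a^2(g_\phi)\Big)d\phi ,
\end{equation}
where $\varepsilon_n\to0$ uniformly in $g$. If $a_n\to\infty$, then $\varepsilon_n=\bigO(a^{-1}+n^{-1/2})$, and $\varepsilon_n=\bigO(a^{-1}+n^{-1})$ for $g\equiv0$. Moreover, as $a\to\infty$,
\begin{gather}
F(a)=-a\log2+\tfrac12\log(\pi a)+\tfrac1{4a}+\bigO(a^{-2}),\qquad J_a/\Delta_a=\tfrac a2+\bigO(1),\label{large1}\\
\sigma_a^2(f)=\big(1+\bigO(a^{-1})\big)\Var_{\rho_a}f,\quad \rho_a(x)\le C\sqrt a\,e^{-ax^2/10},\quad \int\rho_a x^2=\tfrac2a+\bigO(a^{-2}),\label{large2}
\end{gather}
where $x\in[-\pi,\pi]$.
\end{theorem}

Let us compare this with \eqref{charlier}. By \eqref{main} and \eqref{large1}, whenever $n\beta\to\infty$,
\[
Z_n=2^{\beta\frac{n(n-1)}2}\Big(\frac{8\pi}{\beta n}\Big)^{\frac{n-1}2}2\pi\sqrt n\,\exp\Big(-\frac1{2\beta}+\bigO\Big(\frac1{n\beta^2}+\frac1n\Big)\Big).
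\]
So the formula of \cite{C} for $Z_n$ holds as long as $\beta\sqrt n\to\infty$. For fixed $g$ and bounded $t$, Taylor's formula and \eqref{large2} also give
\begin{align}
\E\big[e^{\frac t{\sqrt n}\sum g(\theta_j)}\big]&=\big(1+\bigO(n^{-q/2})\big)\int e^{t\sqrt ng}&&(\beta\text{ fixed},\ g\in C^{1,q}),\label{ex1}\\
\E\big[e^{\frac t{\sqrt n}\sum g(\theta_j)}\big]&=(1+o(1))\int e^{t\sqrt ng+\frac{2t}{\beta\sqrt n}g''}&&(\liminf\beta\sqrt n>0,\ g\in C^2),\label{ex2}\\
\E\big[e^{t\sum g(\theta_j)}\big]&=(1+o(1))\int e^{tng+\frac2\beta(tg''+t^2g'^2)}&&(\beta\text{ fixed},\ g\in C^2).\label{ex3}
\end{align}
By \eqref{ex1}, the factor containing $g'$ in \eqref{charlier} can be absorbed in the error term there. The reason is that for $t\ne0$ the integral concentrates where $g'$ vanishes. Formula \eqref{ex2} shows the correction that appears at $\beta\asymp n^{-1/2}$. In \eqref{ex3} the exponent is $\sqrt n$ times larger than in \eqref{charlier}.

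\medskip
We turn to the two other regimes. Let $K^\perp=K-2\cos$. We show in Section \ref{sec:min} that for a small $\delta_0>0$ and $|a-1|,|x|\le\delta_0$, there is a unique even density $\rho=\rho_{a,x}$ near $1$ that is proportional to $\exp(2x\cos+aK^\perp\rho)$, and that
\begin{equation}\label{V}
V_a(x):=\frac{x^2}a+\int\rho\Big(\log\rho-\frac a2K^\perp\rho-2x\cos\Big)=\frac{1-a}{a}x^2+\frac{a+1}{2(a+2)}x^4+\bigO(x^6).
\end{equation}
We take $\delta_0$ so small that $V_1>0$ on $(0,\delta_0]$.

\begin{theorem}\label{thm:high}
Fix $M>0$. The following hold uniformly for measurable $g$ with $|g|\le M$.

\emph{(i)} If $\limsup a_n<1$, then
\[
I(\tfrac g{\sqrt n})=(1+o(1))(2\pi)^n\frac{\Gamma(\frac{1-a}2)\Gamma(1+\frac a2)}{2^a\sqrt\pi}\,e^{\sqrt n\,\hat g(0)+\frac12\sigma_a^2(g)},\qquad \sigma_a^2(g):=\sum_{k\ge1}\frac{2k|\hat g(k)|^2}{k+(-1)^ka}.
\]

\emph{(ii)} If $a_n\to1$, then with $\sigma_\perp^2(g)=2|\hat g(1)|^2+\sum_{k\ge2}\frac{2k|\hat g(k)|^2}{k+(-1)^k}$,
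\[
I(\tfrac g{\sqrt n})=(1+o(1))(2\pi)^{n-1}n\,e^{\frac12\sigma_\perp^2(g)}\int_{-\pi}^\pi\int_0^{\delta_0}e^{-nV_a(x)+\sqrt n(\rho_{a,x}*g)(\phi)}\,x\,dx\,d\phi .
\]
In particular, if $\sqrt n(a_n-1)\to s\in\mathbb R$, then $Z_n\sim(2\pi)^n\sqrt n\int_0^\infty e^{sr^2-r^4/3}r\,dr$.
\end{theorem}

The proofs also give the fluctuations. Let $S=\frac1n\sum_je^{i\theta_j}$ and $\Theta_n=\arg S$. Let $U\sim\mathrm{Uniform}(-\pi,\pi]$ and $\mathsf N\sim\mathcal N_{\mathbb R}(0,1)$ be independent.

\begin{theorem}\label{thm:fluct}
Fix a bounded measurable $g$, and let $L_n=\sum_{j=1}^ng(\theta_j)$.
\begin{itemize}
\item[\emph{(i)}] If $a_n\to a_*\in[0,1)$, then $n^{-1/2}(L_n-n\hat g(0))\law\sigma_{a_*}(g)\mathsf N$.
\item[\emph{(ii)}] If $\sqrt n(a_n-1)\to s\in\mathbb R$, then $n^{-3/4}(L_n-n\hat g(0))\law2\re(\hat g(1)\Xi_s)$, where $\Xi_s$ has density proportional to $e^{s|z|^2-|z|^4/3}$ on $\mathbb C$.
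\item[\emph{(iii)}] If $a_n\to a_*\in(1,\infty)$, then
\[
\Big(\Theta_n,\frac{L_n-n(\rho_{a_n}*g)(\Theta_n)}{\sqrt n}\Big)\law(U,\tau(U)\mathsf N),\quad \tau(\phi)^2=\sigma_{a_*}^2\Big(g_\phi-\frac{(\rho_{a_*}*g)'(\phi)}{\hat\rho_{a_*}(1)}\sin\Big).
\]
\item[\emph{(iv)}] If $a_n\to\infty$ and $g\in C^2$, then
\[
\Big(\Theta_n,\ \beta\sqrt n\,\big(L_n-n(\rho_{a_n}*g)(\Theta_n)\big)\Big)\law\big(U,\sqrt8\,g''(U)\mathsf N\big).
\]
\end{itemize}
\end{theorem}

In \cite{C} the cluster is centered at the point $\theta_n$, which produces a subleading term of order $\sqrt n$. Part (iv) shows that this term disappears when one centers at $\Theta_n$. What remains lives on the scale $1/(\beta\sqrt n)$, which is of order one exactly when $\beta\asymp n^{-1/2}$.

\paragraph{Other point processes and related work.}
The C$\beta$E with $\beta\asymp1/n$ is studied in \cite{HL}, and a mirror-type variant of \eqref{process} with fixed $\beta$ in \cite{Cm}. For bounded $a$, \eqref{process} is a mean-field Gibbs measure. Laplace asymptotics for such measures with regular interactions go back to \cite{Bo,BB}. Quartic critical laws, and the Gaussian linearization that we use to derive ours, go back to \cite{EN}. For singular kernels at a fixed mean-field temperature, bounds and determinant limits for partition functions were recently obtained in \cite{DJ,DGR,WZ}. In particular, \cite{DGR} covers the repulsive logarithmic kernel, and the attractive one at small coupling. Lemma \ref{lem:gauss} and Theorem \ref{thm:high}(i) follow the same scheme.

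Mun and Rosenzweig \cite{MR} locate the transition, by means of the Lebedev--Milin inequality, for a class of interactions on the circle with $k\hat K(k)\le\hat K(1)$. Our kernel satisfies this inequality, and we claim no novelty for Theorem \ref{thm:min}(i). Their theorem does not describe the minimizers above the transition. For the kernel $\cos\theta$, the analogue of Theorem \ref{thm:min}(ii) is classical, see \cite{BGP}.

The two main new steps here are the nondegeneracy for every $a>1$ (Lemmas \ref{lem:key} and \ref{lem:even}) and the uniformity as $a\to\infty$ (Section \ref{sec:large}). We deduce uniqueness from nondegeneracy by continuation, as in \cite{FL}.

\paragraph{Conclusion.}
Every sequence $\beta_n>0$ has a subsequence to which Theorem \ref{thm:main} or \ref{thm:high} applies, so these theorems answer the question of \cite{C}. We do not obtain a rate of convergence for bounded $a$, nor a closed formula for $\rho_a$.

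\section{Preliminary lemmas}\label{sec:prelim}

Let $\rho$ be a positive continuous density. Under $\E_\rho$ the $\theta_j$ are independent with density $\rho$. Let $\mu_n=\frac1n\sum_j\delta_{\theta_j}$. For a symmetric kernel $H(x,y)$, let $\bar H$ be its centering in both variables, and set
\[
Q(H)=\frac1{n-1}\sum_{j<k}\bar H(\theta_j,\theta_k),\qquad X(f)=\frac1{\sqrt n}\sum_{j}\bar f(\theta_j).
\]
We identify $K$ with the kernel $K(x-y)$. The terms of $Q(H)$ are orthogonal, so
\begin{equation}\label{L2}
\E_\rho[Q(H)^2]\le\|\bar H\|^2_{L^2(\rho\otimes\rho)} .
\end{equation}
If $\log\rho-H\rho-f$ is constant, then expanding $\bar H$ gives
\begin{equation}\label{split}
\exp\Big(\frac1{n-1}\sum_{j<k}H(\theta_j,\theta_k)+\sum_jf(\theta_j)\Big)=e^{-n\int\rho(\log\rho-\frac12H\rho-f)}\,e^{Q(H)}\prod_j\rho(\theta_j).
\end{equation}

\begin{lemma}\label{lem:dec}
Let $\omega\ge\rho$ be a bounded weight, $\|h\|_\omega^2=\int\omega h^2$, $C_0\ge1$, and let $E$ be an event. For $B\subset\{1,\dots,n\}$ put $h_B=\frac2{n-1}\sum_{k\in B}\bar H(\cdot,\theta_k)$. Assume that $\E_\rho\exp(8C_0\|\bar H(\cdot,\theta_1)\|_\omega)\le2$ and that, on $E$,
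\begin{equation}\label{hB}
\rho e^{h_B}\le\omega\quad\text{and}\quad\|h_B\|_\omega\le C_0
\end{equation}
for all $B$. Then $\E_\rho[\one_Ee^{Q(H)}]\le3$.
\end{lemma}

\begin{proof}
We use the standard decoupling by a random subset \cite{PG}. The average of $\sum_{j\notin B}h_B(\theta_j)$ over all subsets $B$ is $Q(H)$. By Jensen's inequality it suffices to bound $\E_\rho[\one_{E_B}\exp\sum_{j\notin B}h_B(\theta_j)]$ for each $B$, where $E_B$ is the event \eqref{hB}. This event depends only on $(\theta_k)_{k\in B}$. On it, $\int\rho e^{h_B}\le1+\frac12\|h_B\|_\omega^2$, since $\int\rho h_B=0$. Integrating over the other variables leaves at most $\E_\rho[\one_{E_B}e^{n\|h_B\|_\omega^2/2}]$.

For independent centered vectors $Y_k$ in a separable Hilbert space and $\lambda,y>0$, \cite[Theorem 3.1]{P} gives
\[
\PP\Big(\Big\|\sum Y_k\Big\|\ge y\Big)\le2e^{-\lambda y}\prod\E\big[e^{\lambda\|Y_k\|}-\lambda\|Y_k\|\big].
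\]
Take $Y_k=\bar H(\cdot,\theta_k)$, $y=nr/4$ and $\lambda=8r$ with $r\le C_0$. Each factor is at most $1+(r/C_0)^2$, so $\PP(\|h_B\|_\omega\ge r)\le2e^{-nr^2}$. The expectation is thus at most $1+\int_0^\infty2nre^{-nr^2/2}dr=3$.
\end{proof}

We write $\dett(1-T)=\prod_i(1-\lambda_i)e^{\lambda_i}$, where the $\lambda_i$ are the eigenvalues of $T$.

\begin{lemma}\label{lem:gauss}
Let $P(x,y)$ be a real symmetric trigonometric polynomial and $a_*\ge0$. Assume that all eigenvalues of the operator $T$ on $L_0^2(\rho)$ with kernel $a_*\overline{K+P}$ are less than $1$. Then every sufficiently small weak neighborhood $\V$ of $\rho$ has the following property. Let $0<a_n\to a_*$, let $\rho^{(n)}$ be continuous densities converging uniformly to $\rho$, and let $f_n$ be uniformly bounded measurable functions. Then, under $\E_{\rho^{(n)}}$, the variables $\one_{\mu_n\in\V}\,e^{a_nQ(K+P)+X(f_n)}$ are uniformly integrable, and their expectations are
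\[
(1+o(1))\,\dett(1-T)^{-1/2}\exp\big(\tfrac12\langle\bar f_n,(1-T)^{-1}\bar f_n\rangle_\rho\big).
\]
\end{lemma}

\begin{proof}
Choose $r>1$ such that the eigenvalues of $r^3T$ are less than $1$. For each $\epsilon>0$ there is an even trigonometric polynomial $K_0$ with $K-K_0\le\epsilon$ and $\|K-K_0\|_2\le\epsilon$. Indeed, take a long partial Fourier sum of $\log|1+ce^{i\theta}|^2$, with $c<1$ close to $1$.

Given $\lambda>0$, Lemma \ref{lem:dec} with $\omega=2\rho^{(n)}$ and $C_0=1$ shows that $\E e^{\lambda a_nQ(K-K_0)}\le3$ if $\epsilon$ is small. By Hoeffding's inequality, $\E e^{\lambda X(f_n)}$ is bounded.

Let $(e_i)$ be an orthonormal basis, in $L^2_0(\rho^{(n)})$, of the centered trigonometric polynomials of degree at most that of $K_0+P$. The $e_i$ are uniformly bounded. Put $Y=(X(e_i))_i$. For small $\epsilon$ and large $n$,
\[
a_nQ(K_0+P)\le\frac{|Y|^2}{2r^3}+C .
\]
Chernoff's bound in the directions of a fine finite net of the unit sphere gives $\delta>0$ such that $\PP(|Y|\ge y)\le Ce^{-y^2/(2\sqrt r)}$ for $y\le\delta\sqrt n$. If $\V$ is small, then $|Y|\le\delta\sqrt n$ on $\{\mu_n\in\V\}$ for large $n$. So $\one_{\mu_n\in\V}e^{a_nQ(K_0+P)}$ is bounded in $L^{r^2}$. By H\"older's inequality, with $\lambda=2r^2/(r-1)$, the variables in the statement are bounded in $L^r$.

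Pass to a subsequence along which $\bar f_n\rightharpoonup f$ in $L^2_0(\rho)$ and $\|\bar f_n\|_\rho^2\to\|f\|_\rho^2+v^2$. The central limit theorem for polynomial kernels and \eqref{L2} give
\[
a_nQ(K+P)+X(f_n)\law\sum_i\Big(\frac{\lambda_i}2(\xi_i^2-1)+b_i\xi_i\Big)+v\xi_0 .
\]
Here the $\xi_i$ are independent standard Gaussians, and the $b_i$ are the coordinates of $f$ in an eigenbasis of $T$. The exponential of the limit has mean $\dett(1-T)^{-1/2}\exp\frac12(\langle f,(1-T)^{-1}f\rangle_\rho+v^2)$. Since $T$ is compact, the last bracket is the limit of $\langle\bar f_n,(1-T)^{-1}\bar f_n\rangle_\rho$. Finally, $\PP(\mu_n\in\V)\to1$.
\end{proof}

We set $\F_a=+\infty$ on probability measures of infinite entropy.

\begin{lemma}\label{lem:ld}
Let $a_n\to a_*<\infty$. For a weakly closed set $\mathcal C$ of probability measures and a weakly continuous function $G$,
\[
\limsup_{n\to\infty}\frac1n\log\int_{\mu_n\in\mathcal C}e^{\HH-nG(\mu_n)}\prod_j\frac{d\theta_j}{2\pi}\le-\min_{\mathcal C}(\F_{a_*}+G).
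\]
\end{lemma}

\begin{proof}
Replace $K$ by the larger continuous kernel $\max(K,-L)$. The corresponding bound follows from Sanov's theorem and Varadhan's lemma \cite{DZ}. As $L\to\infty$, the truncated free energies increase to $\F_{a_*}$. They are lower semicontinuous and $\mathcal C$ is compact, so the minima converge.
\end{proof}

\section{Proof of Theorem \ref{thm:min}}\label{sec:min}

The case $a=0$ is clear. For $a>0$, a \emph{profile of mass $a$} is a smooth, positive, even, nonconstant function $u$, nonincreasing on $[0,\pi]$, such that $\int u=a$ and $\log u-Ku$ is constant. For odd $f$ and $\theta,y\in(0,\pi)$ we have
\begin{equation}\label{odd}
Kf(\theta)=\frac1{2\pi}\int_0^\pi K^{\rm o}(\theta,y)f(y)dy,\qquad K^{\rm o}(\theta,y)=\log\frac{1+\cos(\theta-y)}{1+\cos(\theta+y)}\ge\sin\theta\sin y>0 .
\end{equation}

\begin{lemma}\label{lem:profile}
Minimizers of $\F_a$ exist. Every nonconstant minimizer is a rotation of $u/a$ for some profile $u$ of mass $a$.
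\end{lemma}

\begin{proof}
Existence follows from lower semicontinuity. A minimizer $\rho$ has finite entropy and $\int e^{|K|/4}<\infty$, so $K\rho$ is bounded. Let $\rho^*$ be the density proportional to $e^{aK\rho}$. By convexity of the entropy,
\[
\F_a((1-\epsilon)\rho+\epsilon\rho^*)\le\F_a(\rho)-\epsilon\int\rho\log(\rho/\rho^*)+\bigO(\epsilon^2).
\]
Hence $\rho=\rho^*$. Since $K$ gains one Sobolev derivative, $\rho$ is smooth.

We now use polarization \cite{BT}. Rotate so that $\hat\rho(1)\ge0$, and fix $\alpha\in[0,\pi]$. Replace the odd part of $\rho(\alpha+\cdot)$ by the odd function that equals its absolute value on $(0,\pi)$. This preserves the entropy. By \eqref{odd}, it strictly increases $\int\rho K\rho$ unless this odd part has a constant sign on $(0,\pi)$. So the sign is constant. Since $\int\rho(\alpha+\cdot)\sin=-\hat\rho(1)\sin\alpha$, we get $\rho(\alpha+y)\le\rho(\alpha-y)$ for $y\in[0,\pi]$, with equality if $\alpha=0$.
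\end{proof}

\subsection{A priori estimates}

Fix any profile $u$ of mass $a$, and set
\[
v=u(\cdot+\pi),\qquad u=e^{q+p},\qquad v=e^{q-p},\qquad w=\frac{u-v}2=e^q\sinh p,\qquad m=\int|w| .
\]
All these functions are even. The function $q$ is $\pi$-periodic, while $p$ and $w$ are $\pi$-antiperiodic, and nonnegative and nonincreasing on $[0,\frac\pi2]$. Let $\Lambda$ be the Fourier multiplier $|k|$. Then $\Lambda\log u=a-v$, so
\begin{equation}\label{pq}
\Lambda p=w,\qquad\Lambda q=a-e^q\cosh p .
\end{equation}
Put $\Phi=-u'/u$ and $\Psi=v'/v$. Both are nonnegative on $[0,\pi]$.

\begin{lemma}\label{lem:odd}
We have $K(u\Phi)=\Phi$, and $\Phi\ge\frac12\hat u(1)\sin\theta>0$ on $(0,\pi)$. For odd $f\in L^2$,
\[
\int u\,(K(uf))^2\le\int uf^2,
\]
with equality only for multiples of $\Phi$.
\end{lemma}

\begin{proof}
Differentiating $\log u-Ku$ gives the identity. The lower bound follows from \eqref{odd}, since $\hat u(1)=-\int u'\sin>0$. By Cauchy--Schwarz,
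\[
K(uf)(\theta)^2\le\Phi(\theta)\,\frac1{2\pi}\int_0^\pi K^{\rm o}(\theta,y)\frac{uf^2}{\Phi}(y)\,dy ,
\]
with equality only if $f/\Phi$ is constant. Multiply by $u(\theta)$, integrate, and use $K(u\Phi)=\Phi$ again.
\end{proof}

\begin{lemma}\label{lem:apriori}
We have $\int u(1-\cos)\le1$, $a\le1+m$, and $\int w'^2\le2a^2\int w^2$.
\end{lemma}

\begin{proof}
We first derive an analogue of the Riccati equation for $\beta$-ensembles at high temperature \cite{ABG}. Let $R(z)=a+2\sum_{k\ge1}\hat u(k)z^k$. On the unit circle $R(z)=u+i\Psi$ and $R(-z)=v-i\Phi$. The holomorphic function
\[
R(z)R(-z)+z\frac d{dz}\big(R(z)+R(-z)\big)
\]
therefore has imaginary part $v\Psi-u\Phi-(u+v)'=0$ on the circle, so it equals $a^2$. Its coefficient of $z^2$ and its real part give
\begin{equation}\label{riccati}
\hat u(1)^2=(a+2)\hat u(2),\qquad\Phi\Psi+2q''+uv=a^2 .
\end{equation}

Let $f=(u\cos)'/u=-\Phi\cos-\sin$. Comparing Fourier coefficients gives
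\[
K(uf)=\Phi\cos-a\sin=-f-(a+1)\sin .
\]
Lemma \ref{lem:odd} then yields $(a+1)\int u\sin^2\le-2\int uf\sin=2\int u\cos^2$, that is, $(a+3)\hat u(2)\ge a(a-1)$. For $a\ge1$, \eqref{riccati} now gives $\hat u(1)^2\ge(a-1)^2$. Hence $a-\hat u(1)\le1$ for all $a$. Since $\hat u(1)=\int w\cos\le m$, the first two claims follow.

At a maximum of $q$ we have $\Lambda q\ge0$, so $uv=e^{2q}\le a^2$ by \eqref{pq}. Next, on $[0,\frac\pi2]$,
\[
\Lambda q'+(e^q\cosh p)\,q'=-wp'\ge0 .
\]
The harmonic extension of $q'$ to the disk vanishes on both coordinate axes, and $\Lambda q'$ is its outer normal derivative. At a negative minimum over the closed quarter disk, the left side would be negative. Thus $q'\ge0$ on $[0,\frac\pi2]$, which means $0\le\Phi\le|p'|\le\Psi$ there.

On this interval $|w'|=w\Phi+v|p'|$, and hence $w'^2\le w^2\Phi\Psi+uv\,p'^2$. By \eqref{riccati} and an integration by parts,
\[
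\int_0^{\pi/2}w^2\Phi\Psi\,d\theta\le\int_0^{\pi/2}(a^2w^2+4ww'q')\,d\theta\le a^2\int_0^{\pi/2}w^2d\theta .
\]
Finally, $\int p'^2=\int w^2$ by \eqref{pq}.
\end{proof}

The next lemma compares $p$ with a multiple of the cosine, for every value of $a$.

\begin{lemma}\label{lem:key}
Let $\kappa=(1+\frac1{\sqrt3})m$. Then $|p|\ge m|\cos\theta|$ and
\begin{equation}\label{key}
\cosh(p-\kappa\cos\theta)\le\frac{\sinh p}p\qquad\text{for all }\theta .
\end{equation}
\end{lemma}

\begin{proof}
By symmetry we may assume $\theta=\frac\pi2-\psi$ with $\psi\in(0,\frac\pi2]$. Put $t=\sin\psi$. We claim that
\begin{equation}\label{twosided}
mt\le p(\theta)\le\max\big\{(2+\sqrt3)mt,\ 2\sinh(\kappa t)\big\}.
\end{equation}
This implies \eqref{key}. Indeed, if $p\le(2+\sqrt3)mt$, then $|p-\kappa t|\le p/\sqrt3$, and $\cosh(p/\sqrt3)\le p^{-1}\sinh p$ by comparison of Taylor coefficients. Otherwise $\operatorname{arsinh}\frac p2\le\kappa t\le p$, so
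\[
\cosh(p-\kappa t)\le\sqrt{1+p^2/4}\,\cosh p-\tfrac p2\sinh p\le p^{-1}\sinh p .
\]
The last inequality is equivalent to $1+p^2/4\le p^{-2}\sinh^2p$, which holds.

To prove \eqref{twosided}, let $\tilde w(\xi)=w(\frac\pi2-\xi)$. This function is nondecreasing on $[0,\frac\pi2]$ with mean $m$. The relation $p=Kw$ reads
\[
p(\theta)=\frac2\pi\int_0^{\pi/2}G(t,\sin\xi)\,\tilde w(\xi)\,d\xi,\qquad G(t,s)=\frac12\log\Big|\frac{t+s}{t-s}\Big|=\operatorname{artanh}\frac{\min(t,s)}{\max(t,s)} .
\]
Let $\ell(x)=\log|\cot\frac x2|$ and $L(x)=\int_0^x\ell(y)dy$, so that $L(x)\le x(1+\log\frac2x)$ for $0<x\le\pi$. We have $2G(t,\sin\xi)=\ell(\xi-\psi)-\ell(\xi+\psi)$, and $\ell$ is odd about $\frac\pi2$. Therefore
\[
\int_0^{\pi/2}G(t,\sin\xi)\,d\xi=L(\psi),\qquad\int_\psi^{\pi/2}G(t,\sin\xi)\,d\xi=\tfrac12L(2\psi).
\]

\emph{Lower bound.} The function $\xi\mapsto G(t,\sin\xi)-t$ changes sign once, from negative to positive. Its integral $L(\psi)-\frac\pi2\sin\psi$ is positive. Indeed, $\ell(x)/\cos x$ decreases on $(0,\frac\pi2)$, so
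\[
\frac{L(\psi)}{\sin\psi}\ge L(\tfrac\pi2)=2\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}>\frac{16}9>\frac\pi2 .
\]
As $\tilde w$ is nonnegative and nondecreasing, $p(\theta)\ge mt$.

\emph{Upper bound for $\frac1{20}\le\psi\le1$.} The mean $w_*$ of $\tilde w$ over $[\psi,\frac\pi2]$ is at most $\frac\pi2m/(\frac\pi2-\psi)$. On $[0,\psi]$ we have $\tilde w\le w_*$. On $[\psi,\frac\pi2]$ we use Chebyshev's integral inequality, since $G$ decreases there. This gives
\[
\frac{p(\theta)}{mt}\le\frac{\psi}{\sin\psi}\cdot\frac{1+\log(2/\psi)}{\pi/2-\psi}.
\]
The first factor is less than $1.19$. The second is a convex function divided by a positive affine one, so it is maximal at an endpoint, and it is less than $3.09$ at both. The product is less than $3.7<2+\sqrt3$.

\emph{Upper bound for $\psi\le\delta:=\frac1{20}$.} Let $M_0<\infty$ be the supremum of $p(\theta)/t$ over this range. For $\xi\ge\delta$, the quotient $G(t,\sin\xi)/t$ increases with $t\le\sin\delta$. By Chebyshev's inequality, these $\xi$ contribute to $p(\theta)/t$ at most
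\[
\frac{m\,L(2\delta)}{2(\frac\pi2-\delta)\sin\delta}\le2.7\,m .
\]
Lemma \ref{lem:apriori} and monotonicity give $u(y)\le\pi/(y-\sin y)\le6.1$ for $y\in[\frac\pi2-\delta,\pi]$. Since $w=\frac u2(1-e^{-2p})\le up$, we get $\tilde w(\xi)\le6.1M_0\sin\xi$ for $\xi\le\delta$. For $y>t$,
\[
\int_0^ysG(t,s)\,ds=\tfrac12ty+\tfrac12(y^2-t^2)G(t,y)\le ty .
\]
So $\xi\le\delta$ contributes at most $\frac2\pi\cdot6.1M_0\tan\delta\le0.2M_0$. Hence $M_0\le2.7m/0.8<(2+\sqrt3)m$.

\emph{Upper bound for $\psi\ge1$.} By Cauchy--Schwarz and Lemma \ref{lem:apriori},
\[
\tfrac23w(0)^{3/2}=\int_0^{\pi/2}\sqrt w\,|w'|\,dy\le\sqrt2\,a\sqrt{w(0)}\;\frac{\pi m}2 .
\]
Thus $y_0:=\pi m/(2w(0))$ satisfies $2/y_0\le3\sqrt2\,a$. Since $\ell$ is decreasing and $w\le w(0)$,
\[
p(\theta)\le p(0)=\frac2\pi\int_0^{\pi/2}\ell w\,dy\le\frac2\pi w(0)L(y_0)\le m\big(1+\log(3\sqrt2(1+m))\big).
\]
If $m\le1$, this is at most $m(1+\log(6\sqrt2))<3.14\,m<(2+\sqrt3)m\sin1$. If $m\ge1$, it is at most $m(2.64+\frac m2)\le2\sinh(1.32\,m)\le2\sinh(\kappa\sin1)$. This proves \eqref{twosided}.
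\end{proof}

\subsection{Nondegeneracy and uniqueness}

\begin{lemma}\label{lem:even}
If $\eta\not\equiv0$ is smooth and even with $\int\eta=0$, then $\int\eta K\eta<\int\eta^2/u$.
\end{lemma}

\begin{proof}
Let $\mathcal D(f,h)=\int f\Lambda h$. Split $\eta=\eta_++\eta_-$ into its $\pi$-periodic and $\pi$-antiperiodic parts, and put $h=\Lambda^{-1}\eta_-$. Then
\[
\int\eta K\eta=\mathcal D(h,h)-\int\eta_+\Lambda^{-1}\eta_+ ,
\]
so we may assume $h\not\equiv0$. Let $t=\cos\theta$, $s=\kappa t/2$, $f=h/\cosh s$ and $b=-f\sinh s$. The function $f$ is $\pi$-antiperiodic, $b$ is $\pi$-periodic, and $h\pm b=e^{\mp s}f$. We add the inequalities
\[
\int\frac{\eta^2}u\ge2\int\eta(h+b)-\int u(h+b)^2,\qquad\int\eta_+\Lambda^{-1}\eta_+\ge-2\int\eta_+b-\mathcal D(b,b).
\]
After symmetrizing $ue^{-2s}$ under $\theta\mapsto\theta+\pi$, we obtain
\begin{equation}\label{hess}
\int\frac{\eta^2}u-\int\eta K\eta\ \ge\ \mathcal D(e^sf,e^{-s}f)-\int e^q\cosh(p-\kappa t)f^2\ \ge\ \mathcal D(e^sf,e^{-s}f)-\int\frac wpf^2 ,
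\end{equation}
where the last step is \eqref{key}.

Let the indices $1,2$ denote evaluation at two integration variables $\theta_1,\theta_2$. Douglas' formula $\mathcal D(f,h)=\iint|e^{i\theta_1}-e^{i\theta_2}|^{-2}(f_1-f_2)(h_1-h_2)$ becomes, for even functions,
\[
\mathcal D(f,h)=\iint j(t_1,t_2)(f_1-f_2)(h_1-h_2),\qquad j(t_1,t_2)=\frac{1-t_1t_2}{2(t_1-t_2)^2}.
\]
Since $f$ is an odd function of $t$, it follows that
\begin{align*}
\mathcal D(e^sf,e^{-s}f)-\mathcal D(f,f)&=-\iint(1-t_1t_2)\frac{\cosh(\frac\kappa2(t_1-t_2))-1}{(t_1-t_2)^2}f_1f_2\\
&=\int_0^{\kappa/2}\Big(\frac\kappa2-\lambda\Big)\Big[\Big(\int f\sinh\lambda t\Big)^2+\Big(\int ft\cosh\lambda t\Big)^2\Big]d\lambda .
\end{align*}
This is strictly positive, because otherwise all moments $\int ft^k$ would vanish.

By Lemma \ref{lem:key}, $r=f/p$ is smooth. Using $\Lambda p=w$,
\[
\mathcal D(f,f)-\int\frac wpf^2=\mathcal D(pr,pr)-\mathcal D(pr^2,p)=\iint j(t_1,t_2)\,p_1p_2(r_1-r_2)^2 .
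\]
This is nonnegative, since $p$ is odd in $t$, $r$ is even in $t$, and for $t_1,t_2\ge0$
\[
j(t_1,t_2)-j(t_1,-t_2)=\frac{t_1t_2(2-t_1^2-t_2^2)}{(t_1^2-t_2^2)^2}\ge0 .
\]
So the right side of \eqref{hess} is positive.
\end{proof}

Consider the operator $f\mapsto\overline{K(uf)}$ on $L^2_0(u/a)$. It preserves parity, and its eigenfunctions with nonzero eigenvalue are smooth. By Lemma \ref{lem:odd}, and Lemma \ref{lem:even} with $\eta=uf$, its largest eigenvalue is $1$, with eigenspace $\mathbb R\Phi$. It remains to count the profiles.

\medskip\emph{Solutions near the constant.} We work in the space of even functions $h\in H^3$ with $\int h=0$. Since $1-K^\perp$ is invertible, the equation $h=2x\cos+aK^\perp(e^h/\int e^h)$ has a unique small solution for $(a,x)$ near $(1,0)$, and it depends smoothly on $(a,x)$. This defines $\rho_{a,x}=e^h/\int e^h$. By uniqueness $\rho_{a,-x}=\rho_{a,x}(\cdot+\pi)$, so $\hat\rho_{a,x}(1)$ is odd in $x$. Expanding gives $h=2x\cos\theta-\frac a{a+2}x^2\cos2\theta+\bigO(x^3)$, with $\hat h(1)=x$ exactly. Hence
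\begin{equation}\label{rho1}
\hat\rho_{a,x}(1)=x-\frac{a+1}{a+2}x^3+\bigO(x^5).
\end{equation}
Since $V_a(0)=0$ and $V_a'(x)=2x/a-2\hat\rho_{a,x}(1)$, this proves \eqref{V}.

A profile close to $1$ equals $a\rho_{a,x}$, where $x=\hat u(1)>0$ solves $\hat\rho_{a,x}(1)/x=1/a$. By \eqref{rho1}, the left side is strictly decreasing for small $x>0$. So for $a$ near $1$ there is at most one such profile.

\medskip\emph{Continuation.} For a profile, $h=Ku$ solves $h=aK(e^h/\int e^h)$. The linearization of this equation is the identity minus a compact operator. It is injective by Lemma \ref{lem:even}, hence invertible. By the lower bound on $\Phi$ in Lemma \ref{lem:odd}, nearby solutions are again profiles. Thus each profile continues in a locally unique way to all nearby masses.

Since $h\le a\log4$ and $\int e^h\ge1$, we have $u\le a4^a$. By bootstrapping, profiles of bounded mass are bounded in every Sobolev space. A limit of profiles is therefore a profile or a constant. Moreover $\int u\Phi\sin=\hat u(1)=\int\Phi\sin$, so every profile takes the value $1$. Consequently there is no profile for small $a$, and profiles can converge to a constant only if $a\to1$.

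It follows that the number of profiles is finite and locally constant on $(0,1)$ and on $(1,\infty)$. It is $0$ on $(0,1)$. It is also $0$ at $a=1$, since a profile there would continue to $a<1$. Hence all profiles tend to $1$ as $a\downarrow1$, and the number on $(1,\infty)$ is at most one.

Finally, $\F_a(1+2\epsilon\cos)=(1-a)\epsilon^2+\bigO(\epsilon^3)$, so the constant is not a minimizer for $a>1$. Together with Lemma \ref{lem:profile}, this proves Theorem \ref{thm:min}. \qed

\section{Proof of Theorems \ref{thm:main}, \ref{thm:high} and \ref{thm:fluct}}

\subsection{Fixing the rotation}

We start with Theorem \ref{thm:main}, and write $\rho=\rho_a$. We remove the rotational degeneracy by inserting a Gaussian weight. A linear version of this device is \cite[Lemma 4.6]{IM}. Let
\[
\chi(z)=\one_{\re z>0}\exp\Big(-\frac{an^2}{4(n-1)}(\im z)^2\Big),\qquad N(r)=\int_{-\pi}^\pi\chi(re^{i\phi})d\phi .
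\]
The function $N$ is decreasing on $(0,1]$, and $N(r)=r^{-1}\sqrt{4\pi/(an)}\,(1+\bigO(n^{-1}))$ uniformly for $a\ge1$ and $r$ bounded away from $0$.

Insert $1=\int_{-\pi}^\pi\chi(e^{-i\phi}S)d\phi/N(|S|)$ into $I$ and rotate all points by $\phi$. This gives
\begin{equation}\label{gauge}
I(\tfrac g{\sqrt n})=(2\pi)^ne^{-nF(a)}\int_{-\pi}^\pi e^{\sqrt n(\rho*g)(\phi)}A(g_\phi)\,d\phi,
\end{equation}
where, by \eqref{split},
\begin{equation}\label{A}
A(f):=e^{nF(a)}\int\frac{\chi(S)}{N(|S|)}e^{\HH+X(f)}\prod_j\frac{d\theta_j}{2\pi}=\E_\rho\big[D\,e^{Q(H)+X(f)}\big]
\end{equation}
with
\[
H(x,y)=aK(x-y)-\frac a2\sin x\sin y,\qquad D=\frac{\one_{\re S>0}}{N(|S|)}\exp\Big(-\frac a{4(n-1)}\sum_j\sin^2\theta_j\Big).
\]
The operator with kernel $\bar H$ is $\widetilde T_a$. Put $\gamma=\frac a2\int\rho\sin^2$ and $d_n=\hat\rho(1)\sqrt{an/(4\pi)}\,e^{-\gamma/2}$. For $0<z<1$, the formula for a rank one perturbation gives
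\[
\dett\big(1-zT_a+\tfrac a2\sin\otimes\sin\big)=\dett(1-zT_a)\Big(1+\frac a2\big\langle\sin,(1-zT_a)^{-1}\sin\big\rangle_\rho\Big)e^{-\gamma}.
\]
Let $z\uparrow1$. By Theorem \ref{thm:min} and $\langle\sin,\rho'/\rho\rangle_\rho=-\hat\rho(1)$, the right side tends to $\frac a2\hat\rho(1)^2J_a^{-1}\Delta_ae^{1-\gamma}$. Therefore
\begin{equation}\label{det}
d_n\,\dett(1-\widetilde T_a)^{-1/2}=\sqrt{\frac{nJ_a}{2\pi e\Delta_a}} .
\end{equation}

Adding a constant to $f$ does not change $A(f)$. So \eqref{main} follows once we show that, for each fixed $M$,
\begin{equation}\label{goal}
A(f)=d_n\,\dett(1-\widetilde T_a)^{-1/2}\,e^{\frac12\sigma_a^2(f)}(1+\varepsilon_n)
\end{equation}
uniformly over measurable $f$ such that
\begin{equation}\label{class2}
|f(x)|\le M(1+ax^2),\qquad x\in[-\pi,\pi].
\end{equation}
Passing to subsequences, we may assume that $a\to a_*\in(1,\infty)$ or that $a\to\infty$.

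\medskip
Suppose first that $a\to a_*\in(1,\infty)$. Let $\V$ be a small open neighborhood of $\rho_{a_*}$. Apply Lemma \ref{lem:ld} with $G(\mu)=\frac{a_*}4(\int\sin d\mu)^2$ and $\mathcal C=\{\mu:\int\cos d\mu\ge0\}\setminus\V$. By Theorem \ref{thm:min}, the minimum there exceeds $F(a_*)$. Since $X(f)$ and $1/N$ are $\bigO(\sqrt n)$, the contribution of $\{\mu_n\notin\V\}$ to $A(f)$ is exponentially small. On $\{\mu_n\in\V\}$ the ratio $D/d_n$ is bounded, and it tends to $1$ in probability under $\E_\rho$. Lemma \ref{lem:gauss} with $P=-\frac12\sin x\sin y$, and the continuity of $a\mapsto\rho_a$, now give \eqref{goal}.

\subsection{The case $a\to\infty$}\label{sec:large}

Here $x,y,\theta_j\in[-\pi,\pi]$, $a$ and $n$ are large, and constants depend on neither. Let
\[
W(x)=\log4-K(x)=-\log\cos^2\frac x2,\qquad W_a(x)=-\log\Big(\cos^2\frac x2+\frac1{2a}\Big),\qquad\langle x\rangle=|x|+a^{-1/2}.
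\]
Then $W\ge W_a\ge\frac{x^2}{10}-\frac1{2a}$ and $|W_a'|\le\sqrt a$. Also $\rho=e^{-aW*\rho}/\int e^{-aW*\rho}$, and
\begin{equation}\label{Fa}
-F(a)=a\log2+\log\int e^{-aW*\rho}+\frac a2\int\rho\,(W*\rho).
\end{equation}

\emph{Step 1: the density.} By Lemma \ref{lem:apriori}, $\int\rho(1-\cos)\le1/a$. Jensen's inequality then gives $W*\rho\ge W_a$. By monotonicity, $\rho(y)\le C/a$ for $|y|\ge\frac\pi2$. Splitting the convolution at $|y|=\frac\pi2$, we get $W*\rho(x)\le C/a$ for $|x|\le a^{-1/2}$. Hence $\int e^{-aW*\rho}\ge c/\sqrt a$, and
\begin{equation}\label{rhobound}
\rho\le C\sqrt a\,e^{-aW_a}\le C'\sqrt a\,e^{-ax^2/10},\qquad e^{F(a)}\le C2^{-a}\sqrt a .
\end{equation}
Let $m_j=\int\rho x^j$. Since $W=\frac{x^2}4+\frac{x^4}{96}+\bigO(x^6)$ near $0$, \eqref{rhobound} gives, for $|x|\le1$,
\[
W*\rho(x)=\frac{x^2+m_2}4+\frac{x^4+6m_2x^2+m_4}{96}+\bigO(\langle x\rangle^6).
\]
By Laplace's method, the law of $\sqrt a\,x$ under $\rho$ tends to $\mathcal N_{\mathbb R}(0,2)$, $m_2=\frac2a+\bigO(a^{-2})$, and
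\begin{align*}
\log\int e^{-aW*\rho}&=-\frac{am_2}4-\frac{am_4}{96}-\frac12\log(\pi a)-\frac3{8a}+\bigO(a^{-2}),\\
\frac a2\int\rho\,(W*\rho)&=\frac{am_2}4+\frac{am_4}{96}+\frac1{8a}+\bigO(a^{-2}).
\end{align*}
With \eqref{Fa}, this proves the expansion of $F(a)$. It also gives $d_n=\sqrt{an/(4\pi e)}\,(1+\bigO(a^{-1}))$.

\medskip\emph{Step 2: the centered kernel.} Let $\omega=C_*\sqrt a\,e^{-ax^2/20}\ge\rho$, where $C_*$ will be chosen in Step 4. We have
\[
a^{-1}\bar H(x,y)=-W(x-y)+W*\rho(x)+W*\rho(y)-\int\rho\,(W*\rho)-\tfrac12\sin x\sin y .
\]
The bounds $|W_a'|\le\sqrt a$ and $\int(W-W_a)^2\le Ca^{-1/2}$ give $\|W(\cdot-y)-W_a(y)\|_\omega\le C$ for all $y$. The same holds with $\rho$ in place of $\omega$, so $|W*\rho-W_a|\le C$. Using also $W\ge W_a$, we obtain for all $x,y$
\begin{equation}\label{H1}
\bar H(x,y)\le Ca^{3/2}\min(\langle x\rangle,\langle y\rangle),\qquad\|\bar H(\cdot,y)\|_\omega\le Ca .
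\end{equation}
Only the constants in bounds on $\|\cdot\|_\omega$ depend on $C_*$.

Fix any $\delta\in(0,\frac12)$. On the rectangle $|x|\le\pi-2\delta$, $|y|\le\delta$,
\[
\partial_x\partial_yH=a\big(W''(x-y)-\tfrac12\cos x\cos y\big)=\bigO_\delta\big(a(x^2+y^2)\big).
\]
This cancellation is the reason for the constant chosen in $\chi$. Now $\bar H(x,y)$ is the $\rho\otimes\rho$-average over $(x',y')$ of $H(x,y)-H(x',y)-H(x,y')+H(x',y')$. By \eqref{rhobound}, the region $\max(|x'|,|y'|)>\delta$ contributes $\bigO_\delta(e^{-c_\delta a})$. Hence
\begin{equation}\label{H2}
|\bar H(x,y)|\le C_\delta\,a\langle x\rangle\langle y\rangle\big(\langle x\rangle^2+\langle y\rangle^2\big),\qquad|x|\le\pi-2\delta,\ |y|\le\delta .
\end{equation}
Exchange the roles of $x$ and $y$, and note that $\omega$ is exponentially small for $|x|>\delta$. This gives
\begin{equation}\label{H3}
\|\bar H(\cdot,y)\|_\omega\le C_\delta\sqrt a\,\langle y\rangle^3,\qquad|y|\le\pi-2\delta .
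\end{equation}
By \eqref{rhobound}, \eqref{H1} and \eqref{H3},
\begin{equation}\label{HS}
\|\bar H\|_{L^2(\rho\otimes\rho)}=\bigO(a^{-1}).
\end{equation}
Thus $\dett(1-\widetilde T_a)=1+\bigO(a^{-2})$ and $\sigma_a^2(f)=(1+\bigO(a^{-1}))\Var_\rho f$. With \eqref{det} and Step 1, this completes the proof of \eqref{large1} and \eqref{large2}.

We also have, for each fixed $\lambda>0$,
\begin{equation}\label{expH}
\E_\rho\exp\big(\lambda\|\bar H(\cdot,\theta_1)\|_\omega\big)\to1 .
\end{equation}
Indeed, $\rho(y)\le C\sqrt a(\delta^2+\frac1{2a})^a$ for $|y|\ge\pi-2\delta$. If $\delta$ is small, this beats the factor $e^{C\lambda a}$ from \eqref{H1}. For the other $y$ put $z=\sqrt ay$. The bound \eqref{H3} is then at most $C_\delta\min\{(1+|z|)^3/a,\,1+|z|\}$, after enlarging $C_\delta$, and dominated convergence applies.

\medskip\emph{Step 3: localization.} Let $E=\{\sum_j\theta_j^2\le M_1n/a\}$. The inequality $W(x)\ge\frac12(1-\cos x)$ gives
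\[
\HH\le an\log2-\frac{an^2}{4(n-1)}(1-|S|^2).
\]
If $\re S>0$, then $1-(\re S)^2\ge1-\re S\ge\frac1{5n}\sum_j\theta_j^2$. Hence
\[
\chi(S)e^{\HH}\le2^{an}\exp\Big(-\frac a{20}\sum_j\theta_j^2\Big).
\]
Furthermore $1/N(|S|)\le1/N(1)\le Cd_n$, and \eqref{class2} gives $X(f)\le n+\frac a{60}\sum_j\theta_j^2$ for large $n$. By \eqref{rhobound}, the contribution of $E^c$ to the integral in \eqref{A} is at most $d_nC^ne^{-M_1n/60}$, with $C$ independent of $M_1$. In the same way, $\E_\rho[\one_{E^c}e^{X(f)}]\le C^ne^{-M_1n/60}$. We fix $M_1$ such that $Ce^{-M_1/60}\le e^{-1}$.

\medskip\emph{Step 4: an exponential moment.} We check the assumptions of Lemma \ref{lem:dec} for the kernel $4H$. On $E$ we have $\sum_j\langle\theta_j\rangle\le Cn/\sqrt a$, so \eqref{H1} gives $h_B\le C_1a$ everywhere. Choose $\delta$ such that, for large $a$, $W_a(x)\ge2C_1$ whenever $|x|\ge\pi-2\delta$.

For $|x|\le\pi-2\delta$, use \eqref{H2} for the points with $|\theta_k|\le\delta$. There are at most $M_1n/(a\delta^2)$ other points, and for these use $\bar H\le Ca^{3/2}\langle x\rangle$. This gives $h_B(x)\le C\sqrt a\langle x\rangle$.

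In both regions, therefore, $h_B\le\frac a2W_a+C$. By \eqref{rhobound}, $\rho e^{h_B}\le\omega$ if $C_*$ is large enough. Next, \eqref{H1} and \eqref{H3} give $\|\bar H(\cdot,y)\|_\omega\le Ca\langle y\rangle^2$ for all $y$. So $\|h_B\|_\omega\le C_0$ on $E$, for some constant $C_0\ge1$. The remaining assumption is \eqref{expH}. We conclude that
\begin{equation}\label{four}
\E_\rho\big[\one_Ee^{4Q(H)}\big]\le3 .
\end{equation}

\medskip\emph{Step 5: conclusion.} On $E$ we have $\re S=1+\bigO(a^{-1})$, so
\[
D=d_n\big(1+\bigO(a^{-1}+n^{-1})\big)e^{X(f_0)},\qquad f_0=-\frac{a\sqrt n}{4(n-1)}\sin^2 .
\]
Write $X=X(f+f_0)$ and $Q=Q(H)$. By independence, \eqref{class2} and \eqref{rhobound}, for fixed $\lambda$,
\[
\E_\rho e^{\lambda X}=\exp\big(\tfrac12\lambda^2\Var_\rho f+\bigO(n^{-1/2})\big),
\]
and the error is $\bigO(n^{-1})$ if $f=0$. By \eqref{L2}, \eqref{HS} and \eqref{four},
\[
\E_\rho\big[\one_E|e^Q-1|e^X\big]\le\|Q\|_2\,\|\one_E(1+e^Q)\|_4\,\|e^X\|_4=\bigO(a^{-1}).
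\]
Together with Step 3, this gives $A(f)=d_ne^{\frac12\Var_\rho f}(1+\varepsilon_n)$ with the stated bounds on $\varepsilon_n$. By Step 2 this is \eqref{goal}, and Theorem \ref{thm:main} is proved. \qed

\subsection{Proof of Theorem \ref{thm:high}}\label{sec:high}

Since $\int K=0$, Jensen's inequality gives $I(g/\sqrt n)\ge(2\pi)^ne^{-M\sqrt n}$. We may assume $a\to a_*\le1$. Let $\V$ be a small rotation invariant open neighborhood of the uniform measure. By Lemma \ref{lem:ld} and Theorem \ref{thm:min}(i), the event $\{\mu_n\notin\V\}$ contributes at most $(2\pi)^ne^{-cn}$, which is negligible.

\medskip
(i) Apply Lemma \ref{lem:gauss} with $\rho=1$ and $P=0$, noting that $\HH=aQ(K)$. The eigenvalues of $aK$ are $\lambda_k=(-1)^{k+1}a/k$, $k\ge1$, each with multiplicity two. We have $\sum_k\lambda_k=a\log2$ and
\[
\prod_{k\ge1}(1-\lambda_k)=\prod_{j\ge1}\frac{(j-\frac{1+a}2)(j+\frac a2)}{(j-\frac12)j}=\frac{\sqrt\pi}{\Gamma(\frac{1-a}2)\Gamma(1+\frac a2)} .
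\]
This proves (i). Removing the factor $k=1$ and letting $a\uparrow1$, we also find $\dett(1-K^\perp)^{-1/2}=e/2$.

\medskip
(ii) We linearize the first Fourier mode:
\[
\exp\Big(\frac{2a}{n-1}\sum_{j<k}\cos(\theta_j-\theta_k)\Big)=\frac{n-1}{\pi a}\,e^{-\frac{an}{n-1}}\int_{\mathbb C}e^{-\frac{n-1}a|z|^2+2n\re(\bar zS)}d^2z .
\]
This defines a joint law of $z$ and the points. Given the points, $z$ is a complex Gaussian with mean $\frac{an}{n-1}S$ and variance $\frac a{n-1}$. By Lemma \ref{lem:ld}, for each fixed $\epsilon>0$ the region $|z|>\epsilon$ contributes at most $(2\pi)^ne^{-c_\epsilon n}$. We can therefore choose $\delta_n\to0$ so slowly that $|z|>\delta_n$ contributes at most $(2\pi)^ne^{-n^{2/3}}$. Since $V_1>0$ on $(0,\delta_0]$, we can arrange that the range $\delta_n<x\le\delta_0$ in the claimed formula obeys the same bound.

Write $z=xe^{i\phi}$ with $x\le\delta_n$, and rotate the points by $\phi$. By \eqref{split} with $H=aK^\perp$ and $f=2x\cos$, the remaining part of $I(g/\sqrt n)$ is
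\[
(1+o(1))\frac{(2\pi)^nn}{\pi e}\int_{-\pi}^\pi\int_0^{\delta_n}e^{-nV_a(x)+\sqrt n(\rho_{a,x}*g)(\phi)}\,\E_{\rho_{a,x}}\big[\one_{\mu_n\in\V}\,e^{aQ(K^\perp)+X(g_\phi)}\big]x\,dx\,d\phi .
\]
By Lemma \ref{lem:gauss} with $P=-2\cos(x-y)$ and $\rho=1$, the expectation is $(1+o(1))\frac e2e^{\sigma_\perp^2(g)/2}$, uniformly on the domain of integration and in $g$. This proves the formula. The asymptotics of $Z_n$ follow from \eqref{V} with $x=n^{-1/4}r$. \qed

\subsection{Proof of Theorem \ref{thm:fluct}}

Part (i) follows from Theorem \ref{thm:high}(i) applied to $tg$, $t\in\mathbb R$.

For (ii) we use the variable $z=xe^{i\phi}$ of Section \ref{sec:high}. The event $\{x\le\delta_n,\ \mu_n\in\V\}$ has probability tending to $1$. On it, the computation above shows that the density of $z$ is proportional to $(1+o(1))e^{-nV_a(|z|)}$. So $n^{1/4}z\to\Xi_s$ in law by \eqref{V}. The same computation shows that $\pm n^{-1/2}(L_n-n(\rho_{a,x}*g)(\phi))$ have bounded exponential moments on this event. Since
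\[
(\rho_{a,x}*g)(\phi)=\hat g(0)+2\re(\hat g(1)z)+\bigO(|z|^2),
\]
(ii) follows.

For (iii) and (iv), the change of variables behind \eqref{gauge} shows that we may write $\theta_j=U+\vartheta_j$, where $\vartheta$ is independent of $U$ and has density proportional to $\chi(S)e^{\HH}/N(|S|)$. From now on $X$ is evaluated at $\vartheta$. By \eqref{goal}, for $f$ as in \eqref{class2} and fixed $t$,
\begin{equation}\label{mgf}
\E e^{tX(f)}=A(tf)/A(0)=(1+o(1))\,e^{t^2\sigma_a^2(f)/2}.
\end{equation}
In particular, $\sqrt aX(\sin)$ and $\sqrt aX(\cos)$ are tight. Since $S(\vartheta)=\hat\rho_a(1)+n^{-1/2}(X(\cos)+iX(\sin))$,
\[
\Theta_n=U+\frac{X(\sin)}{\hat\rho_a(1)\sqrt n}+\bigO_{\PP}\Big(\frac1{an}\Big)\pmod{2\pi}.
\]
In both cases $(\rho_a*g)''$ is uniformly bounded. So, conditionally on $U=\phi$, Taylor's formula gives
\[
L_n-n(\rho_a*g)(\Theta_n)=\sqrt n\,X(f)+\bigO_{\PP}(a^{-1}),\qquad f=g_\phi-g(\phi)-\frac{(\rho_a*g)'(\phi)}{\hat\rho_a(1)}\sin .
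\]
In case (iii), $\sigma_a^2(f)\to\tau(\phi)^2$, and \eqref{mgf} gives the claim.

In case (iv), $\rho_a$ is even and $g'\in C^1$, so \eqref{large2} gives $(\rho_a*g)'(\phi)/\hat\rho_a(1)=g'(\phi)+o(a^{-1/2})$. Hence $af$ satisfies \eqref{class2} for some $M$, and $af(y/\sqrt a)\to\frac12g''(\phi)y^2$ for each $y$. By Step 1 of Section \ref{sec:large} and \eqref{large2}, $\sigma_a^2(af)\to2g''(\phi)^2$. The claim follows from \eqref{mgf}, since $\beta\sqrt n\sim2a/\sqrt n$. \qed

\end{document}
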